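# Pure Differential Privacy for Many Statistical Queries: Online, Linear-Time Composition at the Shannon Leakage Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential privacy limits information leakage, but a channel that leaks little need not be private. We prove a converse for long interactions. An analyst adaptively asks $k$ statistical queries about $u$ individuals, and each is answered at once through a smooth channel from a fixed finite family. Suppose that the channels' rates of Shannon leakage about groups add up to at most a fixed fraction, below one, of $\epsilon u$. We reproduce the interaction, up to an exponentially small statistical distance, by an online $\epsilon$-differentially private mechanism that uses $O(u)$ real-arithmetic operations per query. For repeated use of one channel the threshold is sharp.

We then consider utility. For every Lipschitz gain function, an online linear-time mechanism approaches the best worst-case utility of mechanisms that see all queries in advance and have unlimited time. The optimal largest error is $(\frac{\ln 2}{2}+o(1))\frac{k}{\epsilon u}$ for counting queries and $(\ln v+o(1))\frac{k}{\epsilon u}$ for elections with $v$ candidates, whenever these errors are nontrivial. All results are for fixed finite alphabets, $\epsilon\le1$, fixed $\epsilon u/k$ and large $k$.

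## 1 Introduction

A statistical database usually answers questions one after another, and each question may depend on the earlier answers. Its curator needs to know how much privacy a long session consumes.

**Differential privacy.** The standard accounting for $\epsilon$-differential privacy [12] adds up the parameters of the individual answers. This is optimal if nothing else is known about them [18]. It charges every answer for its worst likelihood ratio, however improbable. Gentler accounting usually requires passing to $(\epsilon,\delta)$-privacy or a similar relaxation.

**Quantitative information flow.** Alvim, Andrés, Chatzikokolakis, Degano and Palamidessi [1] treated a query system as a channel. They proved a tight bound on the leakage of private channels, and observed that small leakage does not imply privacy. They also built optimal mechanisms for a single query with a symmetric answer graph and binary gain. More general gain functions were left for future work.

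**Goal of the paper.** We ask whether a curator can charge each answer only for its leakage and still provide pure differential privacy. The difficulty is that pure privacy constrains every transcript, including the atypical ones. An online curator cannot inspect a finished transcript and then discard or reweight it.

**Contribution.** In the asymptotic regime of the abstract, which Section 3 makes precise, we prove the following.

- Smooth channels compose online at their Shannon leakage rate. Enforcing pure privacy takes linear time and changes the distribution of the session by an exponentially small amount (Theorem 1). The rate cannot be improved (Proposition 1).
- For every Lipschitz gain function, immediate answers, adaptive queries and linear running time together cost nothing in worst-case utility (Proposition 2 and Theorem 2).
- For counting queries and elections, online linear-time mechanisms attain the optimal largest error, including its leading constant (Theorem 3). For counting, this improves on the mechanism of Steinke and Ullman [23] by the factor $2/\ln2\approx2.89$.

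**Plan of the paper.** Sections 2 and 3 give the background and the model. Section 4 treats leakage and Section 5 utility. Section 6 reviews related work, and Section 7 lists open questions. All proofs are collected in the appendix.

## 2 Background

### 2.1 Differential privacy

A database $x$ consists of $u$ rows, taken from an arbitrary set of records. Two databases are *adjacent* if they differ in one row.

**Definition 1 ([12]).** A mechanism $\mathcal K$ is *$\epsilon$-differentially private* ($\epsilon$-DP) if $\Pr[\mathcal K(x)\in E]\le e^\epsilon\Pr[\mathcal K(x')\in E]$ for all events $E$ and all adjacent $x,x'$.

For databases that differ in $s$ rows, the same inequality holds with $e^{\epsilon s}$. This is called *group privacy*.

### 2.2 Information theory

Logarithms are natural. We write $I$ for mutual information, $D(\cdot\Vert\cdot)$ for Kullback–Leibler divergence and $\mathrm{TV}$ for total variation distance. We use three facts from [9]:

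- $D$ is jointly convex.
- For a fixed prior, conditional mutual information is convex in the channel.
- Every finite channel has a mixture $Q$ of its rows such that $D(\text{row}\Vert Q)$ is at most the Shannon capacity for every row. We call $Q$ its *center*.

## 3 A model of utility and privacy for interactive queries

Fix a finite set $\mathit{Val}$ of $v\ge2$ values, and let $\Delta$ be the simplex of distributions on it. A *statistical query* is a map $\phi$ from records to $\mathit{Val}$. Its true answer is the histogram $p\in\Delta$ of $\phi(x_1),\dots,\phi(x_u)$. Reported answers lie in a fixed finite set $\mathcal Z$.

A session has $k$ rounds. In round $j$ the analyst chooses a query $\phi_j$, whose true answer is $p_j$. An *online* mechanism replies with some $z_j\in\mathcal Z$ before it sees the next query. It may instead end the session by replying $\bot$. It is $\epsilon$-DP if its transcript is $\epsilon$-DP for every analyst. An *offline* mechanism receives all the queries at the start.

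An online mechanism runs in *linear time* if it uses $O(u)$ operations per round. We count real arithmetic, $\exp$, $\ln$, drawing a uniform real, and evaluating a query on a row as single operations.

Throughout the paper $m>0$ is fixed, $k$ is large, $u\ge mk$ is arbitrary, and
$$\epsilon=mk/u .$$
Constants and asymptotic notation may depend on the fixed parameters. They never depend on $u$, the database or the analyst.

The negative results use the *attribute queries*: records belong to $\mathit{Val}^k$, and $\phi_j$ reads coordinate $j$. The positive results hold for all records and all statistical queries.

**Leakage about a group.** A *channel* $W$ assigns a distribution $W(\cdot|p)$ on $\mathcal Z$ to each $p\in\Delta$. It is *smooth* if every $W(z|\cdot)$ is positive and twice continuously differentiable on a neighborhood of $\Delta$.

In [1], leakage about an individual is measured with all other rows known. We do the same for a group that forms a fraction $\tau$ of the population. If the group has histogram $q$ and the others have histogram $r$, the true answer is $(1-\tau)r+\tau q$.

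**Definition 2.** The *leakage rate* of $W$ is
$$\rho(W)=\sup\frac{I(q;Z)}{\tau},\qquad Z\sim W\big(\cdot\,|\,(1-\tau)r+\tau q\big).$$
The supremum is over $\tau\in(0,1]$, $r\in\Delta$ and finitely supported random $q\in\Delta$.

## 4 Leakage

Let the analyst choose a channel $W_j$ along with each query. In the *plain session*, $z_j$ is drawn from $W_j(\cdot|p_j)$ with fresh randomness.

**Theorem 1.** *Fix a finite family $\mathcal W$ of smooth channels and $0<m_0<m$. For large $k$ there is an online, linear-time, $\epsilon$-DP mechanism with the following property. Suppose that the analyst's adaptive choices $W_j\in\mathcal W$ always satisfy*
$$\sum_{j=1}^k\rho(W_j)\le m_0k=\frac{m_0}{m}\,\epsilon u .$$
*Then, on every database, the transcript is within total variation distance $e^{-\Omega(k)}$ of the plain session.*

Privacy holds whether or not the analyst respects the constraint. The mechanism has three parts.

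1. A *filter* removes rows that have become correlated with the noise. While few rows are affected, one row has very little influence on the likelihood of the transcript.
2. A *cover* is a private mechanism that gives each typical transcript at least $e^{-\eta k}$ times its plain probability, for a small $\eta$. We build it from the leakage hypothesis. It is useless alone, since it almost always stops early.
3. An *alarm* stops the filtered session at a noisy threshold. On every transcript where the filter fails, the alarm pushes the probability far below that of the cover.

Running the cover with exponentially small probability, and the filtered session otherwise, then gives pure privacy.

The rate in Theorem 1 is tight, even offline.

**Proposition 1.** *Let $W$ be smooth with $\rho(W)>m$. For every offline $\epsilon$-DP mechanism for the attribute queries, there is a database on which its output is at total variation distance $1-o(1)$ from the plain session with $W_1=\dots=W_k=W$.*

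**Example 1.** A counting query has $\mathit{Val}=\{0,1\}$, and we identify $p$ with the share of ones. Let $W$ add Gaussian noise of standard deviation $\sigma$ and report which of finitely many intervals contains the result. A group moves $p$ within an interval of length $\tau$, so its contribution has variance at most $\tau^2/4$. Its leakage is therefore at most
$$\tfrac12\ln\big(1+\tau^2/4\sigma^2\big)\le\tau/4\sigma .$$
Theorem 1 thus applies to any fixed $\sigma>\frac1{4m}=\frac{k}{4\epsilon u}$. In comparison, Laplace noise under the standard accounting has standard deviation $\sqrt2\,k/(\epsilon u)$.

## 5 Utility

Fix a gain function $g:\Delta\times\mathcal Z\to[0,1]$ that is Lipschitz in its first argument. The *utility* of a session is $\frac1k\sum_jg(p_j,z_j)$, where unanswered rounds contribute zero.

### 5.1 A bound on the utility

The bound is a trade-off between utility and leakage for one query on a small population. For a prior $\pi$ on $\mathit{Val}^L$ and $Y\sim\pi$, define
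$$\mathcal U_L(\pi,m)=\max\Big\{\mathbb E\,g(\mathrm{hist}(Y),Z)\ :\ I(Y_S;Z\mid Y_{S^c})\le m\tfrac{|S|}{L}\ \text{ for all }S\subseteq[L]\Big\}.$$
The maximum is over channels from $\mathit{Val}^L$ to $\mathcal Z$. Put $\mathcal U(m)=\inf_{L,\pi}\mathcal U_L(\pi,m)$.

**Proposition 2.** *Every offline $\epsilon$-DP mechanism for the attribute queries has expected utility at most $\mathcal U(m)+o(1)$ on some database.*

### 5.2 Constructing an optimal online mechanism

The best channel in this bound depends on $\pi$. For a given set of $L$ rows, the role of $\pi$ is played by the empirical distribution of their values over the whole session. An online mechanism does not know this distribution, and the analyst can steer it. We let each small set of rows choose its channels by Blackwell's approachability strategy, and answer from their average.

**Theorem 2.** *Fix $g$ as above and $\gamma>0$. For large $k$ there is an online, linear-time, $\epsilon$-DP mechanism whose utility is at least $\mathcal U(m)-\gamma$ with probability $1-e^{-\Omega(k)}$, for every database and every adaptive analyst.*

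So $\mathcal U(m)$ is the limiting worst-case optimum both for unrestricted offline mechanisms and for online linear-time ones.

We can also require every answer to be accurate. We do so for the two kinds of query in the voting examples of [1]. For a *counting query*, the error of $z\in[0,1]$ is $|p-z|$. For an *election*, the answer is a candidate $z\in\mathit{Val}$, and its error is $\max_ap(a)-p(z)$.

**Theorem 3.** *For counting queries assume $m>\ln2$ and put $\alpha=\frac{\ln2}{2m}$. For elections assume $m>\ln v$ and put $\alpha=\frac{\ln v}{m}$. Fix $0<\gamma<\alpha$. For large $k$:*

1. *There is an online, linear-time, $\epsilon$-DP mechanism that keeps all $k$ errors at most $\alpha+\gamma$ with probability $1-o(1)$, for every database and every adaptive analyst.*
2. *No offline $\epsilon$-DP mechanism for the attribute queries keeps all errors at most $\alpha-\gamma$ with probability at least $1/2$ on every database.*

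## 6 Related work

Leakage bounds for private mechanisms appear in [1,3,21]. Cuff and Yu [10] showed that bounded conditional mutual information about one individual lies between pure and approximate privacy. Theorem 1 uses information about groups and recovers pure privacy. Its closest conceptual relative is the equality of information and amortized communication [5]. Our negative results use standard group-privacy and packing arguments [17,21].

A universally optimal mechanism exists for one count [16], but not for most other queries [6]. For many counts, the closest published mechanism we know is that of Steinke and Ullman [23]. It can be run online, and its largest error is $(1+o(1))k/(\epsilon u)$. Our step that repairs a few inaccurate answers adapts their use of the sparse vector technique.

Dong, Su and Zhang [11] obtain sharp high-dimensional constants for a class of additive noises under Gaussian differential privacy. Fitzsimons [15] obtains the square-root rate for offline pure-private query release through a likelihood envelope. Bun, Steinke and Ullman [7] show that online and adaptive queries can be far more expensive than offline ones for restricted query classes. Our results concern unrestricted statistical queries.

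Mixing with a data-independent distribution is a known way to turn approximate privacy into pure privacy; see [19]. Our cover is instead data-dependent and online, which is what makes the threshold sharp.

Several ingredients have earlier sources. The filter combines fingerprinting scores [8] with the idea of individual privacy filters [14]. The alarm is a form of the sparse vector technique [13]. The cover uses sample-and-aggregate [22], averaging of log-probabilities as in private prediction [2], and optimization over subsets of rows to control sensitivity, as in [20]. Approachability is due to Blackwell [4].

## 7 Conclusion and future work

Over a long session of statistical queries, Shannon leakage about groups determines the cost of pure differential privacy. The optimum can be approached online and in linear time.

The constants in our running times, and the values of $k$ at which the theorems start to apply, are very large. A practical implementation remains open. So does the case in which $m$ or the alphabets grow with $k$.

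## Appendix

### Notation

We write $\|\cdot\|$ for the $\ell_1$ norm and put $\chi(s)=\min(1,\max(0,s))$.

A randomized analyst is a mixture of deterministic ones, so we analyze a fixed deterministic analyst. The answers then determine the queries. For a mechanism $\mathcal M$, let $\mathcal M(t|x)$ be the probability that its answers begin with the string $t$. We omit $x$ when it is clear. A transcript is *complete* if it lies in $\mathcal Z^k$ or ends with $\bot$. The *history* in round $j$ includes the $j$th query but not its answer.

**Sampling bound.** Permute $G\ge N$ points of the probability simplex in $\mathbb R^d$ at random, and cut them into $\lfloor G/N\rfloor$ blocks of size $N$. Let $\Psi$ be the average distance between a block's mean and the overall mean. Then
$$\Pr\big[\Psi>2\sqrt{d/N}\big]\le\exp\big(-dG/(128N)\big).\tag{1}$$
Indeed, a coordinate with mean $\bar a$ has variance at most $\bar a$, so Cauchy–Schwarz gives $\mathbb E\Psi\le\sqrt{d/N}$. A transposition changes $\Psi$ by at most $8/G$. Azuma's inequality, applied to the martingale that exposes the permutation, gives (1).

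**Voting processes.** Split the rows into $G=\lfloor u/L\rfloor$ *units* of $L$ rows, ignoring any remainder. Let $\Sigma$ be a convex subset of the probability simplex in $\mathbb R^d$. In round $j$, unit $i$ computes a vote $a_{i,j}\in\Sigma$ from its own rows and the history, in $O(1)$ time. The history also determines a channel $W_j$ from $\Sigma$ to $\mathcal Z$. The *voting process* $\mathcal P$ answers from $W_j(\cdot|\bar a_j)$, where $\bar a_j$ is the mean vote.

We count evaluating $W_j$ or its gradient as one operation. Put $\ell_j(z,a)=\ln W_j(z|a)$. We require, for a constant $C\ge1$ and all $a,a'\in\Sigma$, that
$$\ell_j\ge-C,\qquad\|\nabla_a\ell_j\|_\infty\le C,\qquad\|\nabla_a\ell_j(z,a)-\nabla_a\ell_j(z,a')\|_\infty\le C\|a-a'\|.$$
In particular, $\mathrm{TV}(W_j(\cdot|a),W_j(\cdot|a'))\le C\|a-a'\|$.

### Proofs

#### Leakage

Lemma 1 shows that a cover suffices. Lemma 2 builds a candidate cover, and Lemma 3 says when it works.

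**Lemma 1.** *Given $C,L,m$ and $\kappa\in(0,1)$, there is $\eta>0$ such that the following holds for large $k$. Let $\mathcal P$ be a voting process. Let $\mathcal O$ be an online $(1-\kappa)\epsilon$-DP mechanism whose conditional probabilities, including that of $\bot$, are at least $1/k$ and computable in linear time. Then there is an online, linear-time, $\epsilon$-DP mechanism $\mathcal K$ such that, for every database and analyst,*
$$\mathrm{TV}(\mathcal K,\mathcal P)\le\Pr_{z\sim\mathcal P}\big[\exists j:\ \mathcal P(z_{\le j})>e^{\eta k}\mathcal O(z_{\le j})\big]+e^{-\Omega(k)}.$$

*Proof.* Put $\mu=\min(1,m/(2L))$, so that $k/G\le\epsilon/\mu$ and $G\ge\mu k$. Set
$$\sigma=\frac\kappa{10},\qquad\lambda=\frac{\sigma\mu}{16},\qquad\zeta=\frac{\sigma\mu\lambda}{64C^2},\qquad\nu=\frac{\sigma\mu\lambda}{5C},\qquad\eta=\frac{\nu\zeta}{16}.$$

*Step 1: the filter.* Fix $a^0\in\Sigma$ and define the scores
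$$s_{i,j}=\sum_{t\le j}\big\langle\nabla\ell_t(z_t,\bar a_t),\,a_{i,t}-a^0\big\rangle,\qquad s^*_{i,j}=\max_{0\le t\le j}|s_{i,t}|.$$
A score changes by at most $2C$ per round. Define
$$F_j=\frac1G\sum_i\chi\Big(\frac{s^*_{i,j}}{\lambda k}-1\Big),\qquad w_{i,j}=1-\chi\Big(\frac{s^*_{i,j-1}}{\lambda k}-2\Big),\qquad\tilde a_j=a^0+\frac1G\sum_iw_{i,j}(a_{i,j}-a^0).$$
The filtered process $\tilde{\mathcal P}$ answers from $W_j(\cdot|\tilde a_j)$. The scores always use the unfiltered means.

As $j$ grows, $F_j$ does not decrease and $w_{i,j}$ does not increase. At most $GF_{j-1}$ units have $w_{i,j}<1$, so
$$\|\tilde a_j-\bar a_j\|\le2F_{j-1}.\tag{2}$$

Fix a transcript and adjacent databases $x,x'$ that agree on all units other than $h$. Primes denote quantities computed on $x'$. We have $\|\bar a_t-\bar a'_t\|\le2/G$. For $i\ne h$, the scores therefore differ by at most $4Ck/G$, and the weights by at most $4C/(\lambda G)$. It also follows that
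$$|F_j-F'_j|\le5C/(\lambda G).\tag{3}$$

We claim that if $F_j,F'_j\le\xi$, where $\xi\in\{\zeta,1\}$, then
$$\big|\ln\tilde{\mathcal P}(z_{\le j}|x)-\ln\tilde{\mathcal P}(z_{\le j}|x')\big|\le\Big(8\lambda+\frac{32C^2\xi}{\lambda}\Big)\frac kG.\tag{4}$$
For $\xi=\zeta$ the right side is at most $\sigma\epsilon$.

To prove (4), let $t\le j$. At most $2\xi G$ units have a weight below one in either database. Hence
$$\tilde a_t-\tilde a'_t=\tfrac1G\big[w_{h,t}(a_{h,t}-a^0)-w'_{h,t}(a'_{h,t}-a^0)\big]+r_t,\qquad\|r_t\|\le\frac{16C\xi}{\lambda G}.$$
For large $k$ we have $1/G\le\xi$. By (2), the segment from $\tilde a_t$ to $\tilde a'_t$ then lies within $4\xi$ of both $\bar a_t$ and $\bar a'_t$. By the mean value theorem, $\ell_t(z_t,\tilde a_t)-\ell_t(z_t,\tilde a'_t)$ equals
$$\tfrac1G\big[w_{h,t}(s_{h,t}-s_{h,t-1})-w'_{h,t}(s'_{h,t}-s'_{h,t-1})\big]$$
up to an error of $16C\xi/G+C\|r_t\|\le32C^2\xi/(\lambda G)$.

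The weights start at one and do not increase. By summation by parts, $\sum_{t\le j}w_{h,t}(s_{h,t}-s_{h,t-1})$ is a convex combination of scores $s_{h,t}$ with $w_{h,t}>0$. Each such score has absolute value at most $3\lambda k+2C\le4\lambda k$. The same holds on $x'$, and (4) follows.

*Step 2: the alarm.* Choose checkpoints $0=j_0<\dots<j_E=k$, with gaps at most $\lceil\sqrt k\rceil$ and $E\le\sqrt k+1$. For $0\le e<E$ let
$$A_e=\max_{0\le t\le j_e}\ln\frac{\tilde{\mathcal P}(z_{\le t})}{\mathcal O(z_{\le t})}+\nu kF_{j_e}+e\,k^{1/4}.$$
Put $A_{-1}=-\infty$ and $A_E=+\infty$. Note that $A_0=0$ and $A_e-A_{e-1}\ge k^{1/4}$.

The mechanism $\mathcal N$ draws $\Theta$ with density $\frac12\exp(-|s-2\eta k|)$ and runs $\tilde{\mathcal P}$. It replies $\bot$ in round $j_e+1$ if $e<E$ and $A_e>\Theta$. A complete transcript $t$ with answers $z\in\mathcal Z^{j_e}$ has probability
$$\mathcal N(t|x)=\tilde{\mathcal P}(z|x)\,\Pr[A_{e-1}\le\Theta<A_e].\tag{5}$$
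All other complete transcripts have probability zero on every database.

Let $\beta=\exp(-\eta k)$. The mechanism $\mathcal K$ runs $\mathcal O$ with probability $\beta$, and $\mathcal N$ otherwise. It is online and runs in linear time.

*Step 3: privacy.* If $\mathcal N(t|x)$ does not depend on $x$, the privacy inequality follows from that of $\mathcal O$. So consider (5) with $e\ge1$.

*Case 1: $F_{j_e},F'_{j_e}\le\zeta$.* By (3), (4) and the privacy of $\mathcal O$, the finite endpoints of the interval in (5) differ between $x$ and $x'$ by at most $\delta=(1-\kappa+2\sigma)\epsilon$.

Enlarging an interval of length at least $k^{1/4}$ by $\delta$ on each side multiplies its probability by at most $\exp(\delta)(1+2\delta k^{-1/4})$. To see this, map it affinely onto the enlarged interval. No point moves by more than $\delta$, and the log-density of $\Theta$ is 1-Lipschitz. For a half-line, use a translation. Thus
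$$\ln\frac{\mathcal N(t|x)}{\mathcal N(t|x')}\le\sigma\epsilon+\delta(1+2k^{-1/4})\le\epsilon ,$$
and $\mathcal K$ satisfies the privacy inequality at $t$.

*Case 2: $\max(F_{j_e},F'_{j_e})>\zeta$.* The quantity $F_j$ grows by at most $2C/(\lambda k)$ per round. Together with (3), this gives $F_{j_{e-1}}\ge\zeta/2$. Also $\Pr[\Theta\ge s]\le\exp(2\eta k-s)$ for all real $s$. By (5) and the definition of $A_{e-1}$,
$$\mathcal N(t|x)\le\exp(2\eta k-\nu\zeta k/2)\,\mathcal O(z_{\le j_{e-1}}|x)\le\exp(-5\eta k)\,\mathcal O(t|x).$$
The last step uses $\mathcal O(t|x)\ge k^{-\sqrt k-2}\,\mathcal O(z_{\le j_{e-1}}|x)$.

Repeating the calculation of Case 1 with $\xi=1$ gives $\mathcal N(t|x)\le\exp(C'\epsilon)\mathcal N(t|x')$ for a constant $C'$. Hence $\mathcal N(t|x)-\mathcal N(t|x')\le C'\epsilon\,\mathcal N(t|x)$, and
$$\mathcal K(t|x)\le(1-\beta)\mathcal N(t|x')+\beta\big(1+C'\epsilon\exp(-4\eta k)\big)\mathcal O(t|x).$$
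For large $k$ we have $C'\exp(-4\eta k)\le\kappa$. The right side is then at most $\exp(\epsilon)\,\mathcal K(t|x')$.

*Step 4: closeness.* The function $\sum_zW_j(z|\cdot)$ is constant on $\Sigma$, so its derivative along $a_{i,j}-a^0$ vanishes. Each score is therefore a martingale under $\mathcal P$. The maximal form of Azuma's inequality gives
$$\mathbb E_{\mathcal P}F_k\le2\exp\big(-\lambda^2k/(8C^2)\big).$$
Coupling round by round and using (2), we obtain $\mathrm{TV}(\tilde{\mathcal P},\mathcal P)\le2Ck\,\mathbb E_{\mathcal P}F_k=e^{-\Omega(k)}$.

On every prefix, (2) also gives $|\ln\tilde{\mathcal P}-\ln\mathcal P|\le2CkF_k$. By Markov's inequality, $(2C+\nu)F_k\le\eta/4$ except with probability $e^{-\Omega(k)}$. Suppose this holds and the event in the statement does not occur. Then every finite $A_e$ is at most $\frac54\eta k+o(k)$, so the alarm rings with probability at most $e^{-\eta k/2}$. Adding these errors and $\beta$ proves the lemma. ∎

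A *forecaster for $T$* is an online mechanism that reads only the rows in $T$ and never replies $\bot$. Its conditional probabilities must be at least $e^{-C}$ and computable in $O(1)$ time per round.

**Lemma 2.** *Fix $n$ and $m_0$. Take $H=(1-o(1))u/n$ disjoint blocks of $n$ rows. For each block $B$ and each $T\subseteq B$, let $Q_{B,T}$ be a forecaster for $T$. Then there is an online $(m_0+o(1))\frac ku$-DP mechanism $\mathcal O$ such that, for every string $t$ over $\mathcal Z$ of length at most $k$,*
$$\ln\mathcal O(t)\ge\frac1H\sum_B\min_{T\subseteq B}\Big[\ln Q_{B,T}(t)+m_0k\frac{|B\setminus T|}{n}\Big]-o(k).\tag{6}$$
*Its conditional probabilities are at least $1/k$ and computable in linear time.*

*Proof.* Put $\epsilon_0=m_0k/n$ and
$$M_B(t)=2^{-n}\sum_{U\subseteq B}\ \min_{T\subseteq U}\ e^{\epsilon_0|U\setminus T|}Q_{B,T}(t).$$
On the empty string $M_B=1$. The relations
$$\sum_zM_B(tz)\le M_B(t),\qquad M_B(tz)\ge e^{-C}M_B(t)$$
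hold because the forecasters satisfy them, and minima and positive linear combinations preserve them.

Fix a row $i\in B$. The part of the sum with $i\notin U$ does not depend on that row. Each term with $i\in U$ is at most $e^{\epsilon_0}$ times the term of $U\setminus\{i\}$. So changing row $i$ changes $\ln M_B(t)$ by at most $\ln(1+e^{\epsilon_0})\le\epsilon_0+\ln2$.

After the string $t$, let $\mathcal O$ answer $z$ with probability
$$(1-k^{-1/2})\prod_B\big(M_B(tz)/M_B(t)\big)^{1/H},$$
and $\bot$ otherwise. By the arithmetic–geometric mean inequality, $\bot$ has probability at least $k^{-1/2}$. Every other answer has probability at least $e^{-C}/2$. The products telescope to
$$\mathcal O(t)=(1-k^{-1/2})^{|t|}\prod_BM_B(t)^{1/H}.$$
Keeping only the terms with $U=B$ gives (6).

One row affects at most one block. It changes $\ln\mathcal O(t)$ by at most $(\epsilon_0+\ln2)/H=(m_0+o(1))k/u$. It changes the conditional probability of $\bot$ by at most $e^{C/H}-1=O(1/u)$, and hence its logarithm by $O(\sqrt k/u)$. A transcript contains $\bot$ at most once, so the privacy claim follows. ∎

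**Lemma 3.** *Given $C,L,d$ and $0<m_0<m$, there are $\eta>0$ and $N$ with the following property. Let $\mathcal P$ be a voting process. For each union $B$ of $N$ units, let $\bar a_{B,j}$ be their mean vote, and let a forecaster $Q_{B,T}$ be given for each $T\subseteq B$. For large $k$ there is an online, linear-time, $\epsilon$-DP mechanism $\mathcal K$ such that $\mathrm{TV}(\mathcal K,\mathcal P)\le e^{-\Omega(k)}$ for every database and analyst that satisfy the following condition.*

*There are distributions $Q^*_{B,T,j}\ge e^{-C}$, determined by the database and the history, such that along every transcript and for all $B,T,j$,*
$$Q_{B,T}(z_{\le j})\ge e^{-o(k)}\prod_{t\le j}Q^*_{B,T,t}(z_t),\tag{7}$$
$$\sum_{t\le k}D\big(W_t(\cdot|\bar a_{B,t})\,\Vert\,Q^*_{B,T,t}\big)\le m_0k\frac{|B\setminus T|}{|B|}+\frac{\eta k}4.\tag{8}$$

*Proof.* Define $\kappa$ by $(1-\kappa)m=(m+m_0)/2$, and take $\eta$ from Lemma 1. Choose $N$ with $6C^2\sqrt{d/N}\le\eta/4$. Cut the units at random into blocks of $N$ units, and apply Lemma 2 and then Lemma 1. The result is private for every choice of blocks. It remains to bound the probability in Lemma 1, averaged over that choice.

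Under $\mathcal P$, the quantity $\ln\mathcal P(z_{\le j})-\sum_{t\le j}\ln Q^*_{B,T,t}(z_t)$ equals
$$\sum_{t\le j}D\big(W_t(\cdot|\bar a_t)\Vert Q^*_{B,T,t}\big)$$
plus a martingale with increments bounded by $2C$. Let $X_B$ be the maximum of these martingales over $T$ and $j$.

When $Q\ge e^{-C}$, the map $a\mapsto D(W_t(\cdot|a)\Vert Q)$ is $3C^2$-Lipschitz. So (6), (7) and (8) give, for all $j$,
$$\ln\frac{\mathcal P(z_{\le j})}{\mathcal O(z_{\le j})}\le\frac{\eta k}4+\frac{3C^2}H\sum_{t\le k}\sum_B\|\bar a_t-\bar a_{B,t}\|+\frac1H\sum_BX_B+o(k).$$

The transcript of $\mathcal P$ is independent of the blocks. Condition on it and apply (1) in each of the $k$ rounds. The second term is then at most $\eta k/4$, except with probability $e^{-\Omega(k)}$.

We always have $X_B\le2Ck$. Azuma's inequality and a union bound over $T$ give $\Pr[X_B>\eta k/8]=e^{-\Omega(k)}$. Apply Markov's inequality to the fraction of blocks with $X_B>\eta k/8$. The third term is then also at most $\eta k/4$, except with probability $e^{-\Omega(k)}$. Outside these events the total is below $\eta k$. ∎

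**Proof of Theorem 1.** The plain session is a voting process with $L=1$ and $\Sigma=\Delta$, in which row $i$ votes for the point mass at $\phi_j(x_i)$. A suitable $C$ exists because $\mathcal W$ is a finite family of smooth channels.

Given $B$ and $T$, consider in round $j$ the finite channel
$$y\in\mathit{Val}^{B\setminus T}\ \longmapsto\ W_j\big(\cdot\,|\,\mathrm{hist}(\phi_j(x_T),y)\big).$$
By Definition 2, its capacity is at most $\rho(W_j)|B\setminus T|/|B|$. Let $Q^*_{B,T,j}$ be its center. The center is at least $e^{-C}$, depends on no row outside $T$, and can be read from a table of constant size.

Let the forecaster $Q_{B,T}$ answer from these centers. Then (7) is immediate, and (8) follows from $\sum_j\rho(W_j)\le m_0k$. Lemma 3 completes the proof. ∎

**Proof of Proposition 1.** Choose $\tau$, $r$, a law for $q$ and a number $J$ with $m\tau<J<I(q;Z)$. Let $Q$ be the law of $Z$. Draw independent copies $q_1,\dots,q_k$, and put $p_j^\circ=(1-\tau)r+\tau q_j$.

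By rounding, build a database with $\|p_j-p_j^\circ\|=O(1/u)$ in which only the first $\lceil\tau u\rceil$ rows depend on the $q_j$. Consider the event
$$\prod_j\frac{W(z_j|p_j^\circ)}{Q(z_j)}\ge e^{kJ}.$$
In the plain session, the logarithms of the factors are independent and bounded, with mean $I(q;Z)+O(1/u)$. The event therefore has probability $1-o(1)$.

For fixed $z$, the product has mean one over the $q_j$. So if $z$ is independent of the $q_j$, the event has probability at most $e^{-kJ}$. By group privacy, its probability under an $\epsilon$-DP mechanism is at most $e^{\epsilon\lceil\tau u\rceil-kJ}=o(1)$. Some choice of the $q_j$ thus gives distance $1-o(1)$. ∎

#### Utility

Let $\Lambda$ be the Lipschitz constant of $g$.

**Proof of Proposition 2.** We may assume that every query is answered. Fix $L$ and $\pi$, and draw independent $Y^1,\dots,Y^k\sim\pi$ as the columns of a table with $L$ rows. Repeat each row $\lfloor u/L\rfloor$ times, and fill the rest of the database with a fixed record.

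Let $Z=(Z_1,\dots,Z_k)$ be the output. For $S\subseteq[L]$,
$$\sum_jI(Y^j_S;Z_j\mid Y^j_{S^c})\le I(Y^{1..k}_S;Z\mid Y^{1..k}_{S^c})\le\epsilon u\frac{|S|}L=mk\frac{|S|}L.$$
The first inequality uses the independence of the columns and subadditivity of conditional entropy. The second is group privacy.

By convexity, the average of the $k$ channels $Y^j\to Z_j$ is feasible for $\mathcal U_L(\pi,m)$. The expected utility is therefore at most $\mathcal U_L(\pi,m)+2\Lambda L/u$. Since $L$ and $\pi$ were arbitrary, the claim follows. ∎

**Proof of Theorem 2.** Assume $\gamma<1$. Put $m_0=(1-\gamma/4)m$ and $b=\gamma/(4|\mathcal Z|)$, and choose $L$ with $2\Lambda\sqrt{v/L}\le\gamma/4$. Let $\Sigma$ be the set of distributions on $\mathcal Z$ with all entries at least $b$, and let $W_j(z|a)=a(z)$. The requirements on a voting process hold with $C=b^{-2}$. Take $\eta$ and $N$ from Lemma 3.

*Step 1: the strategy of a unit.* An *action* $\omega$ consists of a map $V:\mathit{Val}^L\to\Sigma$ and, for each $T\subseteq[L]$, a map $R_T:\mathit{Val}^T\to\Sigma$. Its cost on $y\in\mathit{Val}^L$ is the vector $c(\omega,y)$ with coordinates
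$$c_T=D\big(V(y)\Vert R_T(y_T)\big)-m_0\frac{L-|T|}L,\qquad c_*=\mathcal U(m)-\frac\gamma4-\mathbb E_{z\sim V(y)}\,g(\mathrm{hist}(y),z).$$
The actions form a compact convex set, and each coordinate is convex and continuous in $\omega$.

For every prior $\pi$, some action has all expected costs at most zero. Indeed, let $V$ be an optimal channel for $\mathcal U_L(\pi,m)$, mixed with weight $\gamma/4$ with the uniform distribution. Let $R_T$ be the conditional law of its output given $Y_T$. Then the expected divergence in $c_T$ is $I(Y_{T^c};Z\mid Y_T)$, which is at most $m_0(L-|T|)/L$ by convexity.

By the minimax theorem, for each nonnegative vector $w$ there is an action with $\langle w,c(\omega,y)\rangle\le0$ for all $y$. Let $\eta'=\min(\eta,\gamma)/8$, and obtain $\hat c$ by subtracting $\eta'$ from every coordinate of $c$. By compactness, there is a finite set $\Gamma$ of actions that approximates all costs uniformly within $\eta'$. So for each $w\ge0$, some $\omega\in\Gamma$ has $\langle w,\hat c(\omega,y)\rangle\le0$ for all $y$.

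Divide the rounds into epochs of length $\lceil\sqrt k\rceil$. At the start of an epoch, a unit takes $w$ to be the positive part of its accumulated vector $\hat c$, and selects such an action. During the epoch it votes $V(y)$, where $y$ lists its rows' values on the current query.

By the choice of the action, $\|w\|_2^2$ grows in one epoch by at most the squared norm of that epoch's total $\hat c$, which is $O(k)$. Thus $\|w\|_2=O(k^{3/4})$ at the end. For every sequence of queries, each coordinate of the unit's total cost $c$ is at most
$$\eta'k+O(k^{3/4})\le\min(\eta,\gamma)\,k/4.\tag{9}$$

*Step 2: the forecasters.* Let $Q^*_{B,T,j}$ be the average, over the units $i$ of $B$, of the prediction $R_{T\cap i}$ of unit $i$'s current action. Convexity of $D$ and (9) give (8).

The actions may depend on rows outside $T$. The forecaster $Q_{B,T}$ therefore guesses all $N$ actions uniformly at the start of each epoch, and predicts according to its guess. It is right in all epochs with probability at least $|\Gamma|^{-N(\sqrt k+1)}$, which gives (7). Its conditional probabilities are posterior averages over $\Gamma^N$, so they take $O(1)$ time per round.

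Lemma 3 now gives an online, linear-time, $\epsilon$-DP mechanism within $e^{-\Omega(k)}$ of the voting process. This holds for every division of the rows into units.

*Step 3: utility.* Choose the units at random, and suppose first that $u\ge Kk$ for a large constant $K$. The analyst can ask at most $k|\mathcal Z|^k$ different queries. Apply (1) to each of them and take a union bound. Except with probability $e^{-\Omega(k)}$, for all these queries the units' histograms are on average within $2\sqrt{v/L}$ of the true answer.

On this event, (9) and the choice of $L$ show that the conditional expected gains of the voting process sum to at least $k(\mathcal U(m)-3\gamma/4)$. By Azuma's inequality, the utility is at least $\mathcal U(m)-\gamma$ except with probability $e^{-\Omega(k)}$.

For general $u\ge mk$, cut the session into $\lceil K/m\rceil+1$ segments of nearly equal lengths $k_i$. Then $u\ge Kk_i$ for large $k$. Run a fresh copy of the mechanism on each segment, with budget $mk_i/u$. These budgets sum to $\epsilon$. ∎

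**Lemma 4.** *For both problems of Theorem 3 there is a channel whose error is always at most $\alpha$, and which satisfies $I(Y_S;Z\mid Y_{S^c})\le m|S|/L$ for every $L$, every prior and every $S$.*

*Proof.* Each channel will be a function of the histogram and an independent random seed. Put $\tau=|S|/L$. It suffices to fix $Y_{S^c}$ and show that the logarithm of the number of possible outputs has expectation at most $m\tau$ over the seed.

*Counting.* Round $p$ to a uniformly shifted grid of spacing $2\alpha$, and clip to $[0,1]$. The group moves $p$ within an interval of length $\tau$. The number $J$ of rounding boundaries in that interval has mean $\tau/(2\alpha)$. Hence $\mathbb E\ln(1+J)\le\mathbb EJ\cdot\ln2=m\tau$.

*Elections.* Cut the line into uniformly shifted cells of length $\alpha$, and order the candidates at random. Report the first candidate whose share lies in the highest occupied cell. The error is at most $\alpha$. For $\tau\ge\alpha$ we have $\ln v\le m\tau$, so assume $\tau<\alpha$.

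Let $r_a$ be the share that candidate $a$ receives from outside $S$. The group adds at most $\tau$ to it. Put $n(s)=|\{a:r_a\ge\max r-s\}|$. The cell containing $\max r$ begins at $\max r-s$, where $s$ is uniform on $[0,\alpha)$. Define three sets:

- $A$, the $c=n(s)$ candidates in that cell;
- $A^+\subseteq A$, the $f$ candidates within $\tau$ of its upper end, where $f=n(s+\tau-\alpha)$ if $s\ge\alpha-\tau$ and $f=0$ otherwise;
- $A^-$, the candidates within $\tau$ below the cell, so that $l=|A\cup A^-|=n(s+\tau)$.

Every possible output is a member of $A^+$, the first member of $A$, or a member of $A^-$ that precedes all of $A$. Let $h$ be the expected logarithm of the size of this set, over the random order.

The numbers $\beta_i=i\ln(1+1/i)$ increase with $i$. Put $\Phi(n)=\sum_{1\le i<n}\beta_i/(i+1)$, and note that
$$\ln n-\Phi(n)=\sum_{1\le i<n}\frac{\beta_i}{i(i+1)}.$$

First ignore $A^-$. If $f=0$, the expectation is zero. Otherwise it equals
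$$\ln f+\Big(1-\frac fc\Big)\ln\Big(1+\frac1f\Big)=\ln f+\sum_{i=f}^{c-1}\frac{\beta_f}{i(i+1)}\le\ln c-\Phi(c)+\Phi(f).$$

Now insert the members of $A^-$ into the order one at a time. Suppose that $i$ candidates are present and that $J$ of them precede all of $A$. The next one does so with probability $(J+1)/(i+1)$, and it then raises the logarithm by at most $\ln(1+1/(J+1))$. The expected increase is at most $\beta_{J+1}/(i+1)\le\beta_i/(i+1)$. In total, $A^-$ adds at most $\Phi(l)-\Phi(c)$, which is at most $\ln l-\ln c$.

So $h\le\Phi(l)-\Phi(c)$ when $s<\alpha-\tau$, and $h\le\ln v+\Phi(f)-\Phi(c)$ otherwise. In both cases
$$h\le\mathbf 1[s\ge\alpha-\tau]\,\ln v+\Phi\big(n((s+\tau)\bmod\alpha)\big)-\Phi\big(n(s)\big).$$
The last two terms cancel on averaging over $s$. What remains is $(\tau/\alpha)\ln v=m\tau$. ∎

**Proof of Theorem 3.** *Part 1.* Fix a small $\theta>0$. We reach error $\alpha+4\theta$ with budget $(m+\theta)k/u$. Applying this with $m-\theta$ in place of $m$ proves the claim.

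For counting, let $\mathcal Z$ be a finite $\theta$-net of $[0,1]$, and round the output of Lemma 4 to it. In both problems use the Lipschitz gain $g=\chi((\alpha+2\theta-\mathrm{error})/\theta)$. Lemma 4 gives $\mathcal U(m)=1$. For any fixed $b\in(0,1)$, Theorem 2 therefore supplies tentative answers of which, with high probability, at most $bk$ have error above $\alpha+2\theta$. If that mechanism stops, use a fixed tentative answer from then on.

We repair these answers online. At the start, draw an exponential variable $X$ with mean $\theta/\sqrt k$. Flag each tentative answer with probability
$$\min\big\{1,\ b^{(\alpha+3\theta+X-\mathrm{error})/\theta}\big\}.$$
Release an unflagged answer as it is. For a flagged one, add uniform noise from $[-\theta-X,\theta+X]^v$ to the histogram. Then report the noisy share clipped to $[0,1]$ and rounded to the net, or the noisy winner. Stop after $\lceil3bk\rceil$ flags.

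For accuracy, note that $X\le\theta$ with probability $1-e^{-\sqrt k}$. In that case unflagged answers have error at most $\alpha+4\theta$, and repaired ones at most $4\theta$. An answer with error at most $\alpha+2\theta$ is flagged with probability at most $b$. So with high probability there are fewer than $3bk$ flags. Theorem 2 applies here because, on a fixed database, the analyst and the repair step together form a randomized analyst.

For privacy, add the tentative answers, flags and noisy histograms to the transcript. Its likelihood is the product of a factor from Theorem 2, which is $\epsilon$-DP, and a factor from the repair step. One row changes each error and each share by at most $\delta=2/u$. Compare $X$ on $x$ with $X+\delta$ on an adjacent $x'$:

- The probability of not flagging does not decrease.
- The probability of flagging decreases by a factor of at most $b^{-2\delta/\theta}$.
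- The density of a noisy histogram decreases by a factor of at most $(1+\delta/\theta)^v$.
- The density of $X$ decreases by the factor $e^{\delta\sqrt k/\theta}$.

Integrating over $X$, the extra privacy cost is at most
$$\frac\delta\theta\Big(\lceil3bk\rceil\big(2\ln\tfrac1b+v\big)+\sqrt k\Big).$$
For small $b$ and large $k$, this is at most $\theta k/u$.

*Part 2.* For counting, let $s=\lfloor2(\alpha-\gamma)u\rfloor+1$, and set $u-s$ rows to zero. For elections, choose $s$ with $(\alpha-\gamma)u<s\le(\alpha-\gamma)u+v$ and $v\mid u-s$, and let $u-s$ rows form an exact tie in every attribute. The assumptions on $m$ ensure that $s\le u$ for large $k$.

Set the remaining $s$ rows equal to a common record $y\in\mathit{Val}^k$. The resulting $v^k$ databases differ pairwise in $s$ rows, and their sets of acceptable outputs are disjoint. Group privacy gives $\frac12v^ke^{-\epsilon s}\le1$. In both problems $\epsilon s=(1-\gamma/\alpha)k\ln v+O(1)$, which is a contradiction for large $k$. ∎
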